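# Transfer Learning at Any Depth: Fine-Tuning Losses of Infinite Width Linear Networks with Finite Source Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive the high-dimensional test loss of fine-tuning on the frozen features of an infinitely wide linear network of any fixed depth, pretrained by gradient flow from a Gaussian initialization in the feature learning regime. The source data are arbitrary, subject to a growth condition on the learned end-to-end map. The target inputs are Gaussian with a well-conditioned covariance. Lauditi, Bordelon and Pehlevan treated finite source data for two layers, in terms of three undetermined constants, and conjectured that deeper networks learn kernels of the same low-rank form. We determine the constants. We also disprove the conjecture: from three layers on, the kernel deformation has unbounded rank for all but countably many feature learning strengths. Explicit bounds nevertheless control the kernel at every depth. For isotropic target inputs, they show that finite source data cannot cause negative transfer in the limit. When both tasks are isotropic and noiseless, ultra-rich pretraining gives the lowest ridgeless loss. For anisotropic target inputs, negative transfer can occur even with unlimited source data.

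## 1 Introduction

A representation learned from a finite dataset reflects both the source task and the accidents of the sample. Whether those accidents can make it worse than an untrained representation is a basic question about pretraining. Wide linear networks in the mean-field/$\mu$P parameterization are a natural place to ask it, because their kernels adapt to the data while the downstream loss remains computable.

Lauditi, Bordelon and Pehlevan (2025), henceforth LBP, studied this model with dynamical mean field theory (DMFT). Their Result 3 concerns one hidden layer and isotropic data. It writes the pretrained kernel as the identity plus a deformation of rank at most two, with coefficients $c_1,c_2,c_3$, and expresses the fine-tuning loss through them. The coefficients are not computed, and some values would give negative transfer. LBP expect the same kernel form in deeper networks.

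We replace this result with a theorem for every depth. Our contributions are as follows.

- We give the asymptotic fine-tuning loss for every hidden layer of a linear network, after gradient flow on any finite sequence of source tasks. The end-to-end map may have norm $O(\sqrt D)$, where $D$ is the input dimension. The Gaussian target task may have anisotropic inputs, label noise and a ridge penalty (Result 1).
- For isotropic target inputs we exclude negative transfer in the limit and give an explicit minimum gain. For anisotropic inputs and a rank-one kernel spike, we determine when negative transfer is possible (Result 2).
- In the isotropic setting of LBP, away from the source interpolation threshold, we show that the loss has a deterministic limit at every depth. It is in closed form for two layers, and at any depth in the ultra-rich limit. Otherwise it is defined by a deterministic flow and bounded explicitly on both sides (Result 3).
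- In the same setting we show that the conjectured kernel form fails with two or more hidden layers, for all but countably many feature learning strengths (Result 4).

Throughout, the width tends to infinity before the input dimension.

### 1.1 Related Works

**Transfer Learning in Linear Networks.** Shachaf et al. (2021) analyze fine-tuning of balanced deep linear networks. Tahir et al. (2024) compute transferability with unlimited source data and a low-rank pretrained kernel. Anguita et al. (2026) treat diagonal networks, and Njaradi et al. (2026) study the representation size for linear probing. Here the network is fully connected, the source sample is finite, and the random initialization is not negligible.

**Training Dynamics in Wide Linear Networks.** For two layers, conservation laws express the hidden Gram matrix through the end-to-end map (Azulay et al., 2021; Kunin et al., 2024; Tu et al., 2024). Our two-layer kernel formula is a case of this known fact. For deeper networks, DMFT gives implicit equations (Bordelon & Pehlevan, 2022), which Lauditi et al. (2026) extend to spectral outliers. Bhandarkar & Hanin (2026) prove that one gradient step adds a rank-one spike to every layer's kernel. Chizat et al. (2022) construct the infinite width limit of three-layer networks, prove convergence to the minimum norm solution, and describe the deeper limit. Appendix A is a version of their construction, written with the creation operators of free probability (Voiculescu et al., 1992).

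**Regression with a Fixed Kernel.** For a given well-conditioned kernel, the asymptotic risk is known (Wu & Xu, 2020; Canatar et al., 2021; Hastie et al., 2022), and we use these results. The main work here is to control the kernel that a fully trained deep network supplies.

## 2 Model and Fine-Tuning Definitions

The network has $L\ge1$ hidden layers and $n=L+1$ weight matrices,
$$W_0\in\mathbb R^{N\times D},\qquad W_1,\dots,W_{L-1}\in\mathbb R^{N\times N},\qquad W_L\in\mathbb R^{1\times N},$$
with i.i.d. $\mathcal N(0,1/N)$ initial entries. Define
$$h_\ell=W_{\ell-1}\cdots W_0,\qquad g_\ell=W_\ell^\top\cdots W_L^\top,\qquad h_0=I,\quad g_n=1,\qquad b=g_0=h_\ell^\top g_\ell .$$
The predictor is $b\cdot x/\gamma$. This is the model of LBP with rescaled weights, and our feature learning strength $\gamma$ is their $\tilde\gamma_1=\sqrt D\,\gamma_1$. Gradient flow on a source loss $\mathcal R(b)$ reads
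$$\dot W_j=g_{j+1}(h_j\xi)^\top,\qquad \xi=-\nabla\mathcal R(b).\tag{1}$$

A *pretraining protocol* consists of finitely many stages. Each runs (1) for a finite time on a $C^2$ loss that is bounded below. The last stage may instead run a square loss to $t=\infty$.

The feature kernel of layer $\ell$ is $x^\top K_\ell x'/D$, where
$$K_\ell=h_\ell^\top h_\ell=I+A_\ell .$$
With $G_\ell=|g_\ell|^2$, the tangent kernel is $\Theta=\sum_{j=0}^LG_{j+1}K_j$, and $\dot b=\Theta\xi$.

The target task $\mathcal T_2$ has $P_2$ samples $x\sim\mathcal N(0,C)$, stacked as the rows of $X$. The labels are $y=\beta_t\cdot x+\mathcal N(0,\sigma^2)$ with $|\beta_t|=1$. The spectrum of $C$ lies in a fixed compact subset of $(0,\infty)$. We condition on the source data, so $\beta_t$ may depend on them, and the target sample is drawn afresh.

Fine-tuning with a frozen kernel $K$ gives
$$\hat\beta=KX^\top(XKX^\top+\lambda D\,I)^{-1}y,\qquad \mathcal L=(\hat\beta-\beta_t)^\top C(\hat\beta-\beta_t).$$
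We let $P_2/D\to\nu_2\in(0,\infty)$, with either a fixed $\lambda>0$, or $\lambda=0$ and $\nu_2<1$.

Without pretraining, $K=I$. To state that baseline, define $\kappa>0$, $S$, $\delta$ and $B$ by
$$S=C(C+\kappa)^{-1},\qquad \frac{P_2}{D}=\frac\lambda\kappa+\frac{\operatorname{tr}S}{D},\qquad \delta=\frac{\operatorname{tr}S^2}{P_2},\qquad B=\frac{(I-S)C(I-S)}{1-\delta}.$$
The baseline loss for a teacher $\beta$ is asymptotically
$$\mathcal L_0(\beta)=\beta^\top B\beta+\frac{\sigma^2\delta}{1-\delta}.$$
For $C=I$ and $\lambda=\sigma=0$, the limits are $S=\nu_2I$ and $\mathcal L_0(\beta_t)=1-\nu_2$.

### 2.1 Fine-Tuning after Arbitrary Pretraining

**Result 1 (Pretraining replaces the target by a residual teacher).** *Fix $L\ge1$ and a pretraining protocol. As $N\to\infty$, the final $b$, $K_\ell$ and $G_\ell$ converge in probability to deterministic limits. For these limits, put $\rho=|b|$, $m=\rho^{2/n}+8L$, and write $b=\rho\hat b$ with $|\hat b|=1$. For $1\le\ell\le L$,*
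$$A_\ell\succeq\chi_\ell\,\hat b\hat b^\top,\qquad \chi_\ell=\frac{\ell\,\rho^2}{n\,m^{\,n-\ell}},\tag{2}$$
$$\|K_\ell\|\le m^\ell,\qquad \|K_\ell^{1/2}-I\|_F^2\le n\ell\,m^\ell.\tag{3}$$
*The second largest eigenvalue of $K_\ell$ is bounded by a constant depending only on $L$.*

*Now let $D\to\infty$ along any sequence of protocols with $\rho=O(\sqrt D)$. Fine-tuning on layer $\ell$ has test loss*
$$\boxed{\ \mathcal L=\mathcal L_0\big((I+A_\ell S)^{-1}\beta_t\big)+o_{\mathbb P}(1).\ }\tag{4}$$
*The same formula holds for the normalized tangent kernel $K=\Theta/\sum_{j=0}^LG_{j+1}$, with $K-I$ in place of $A_\ell$.*

For a source predictor of bounded norm, the condition on $\rho$ covers both the scaling $\gamma=O(1)$ of LBP's Result 3 and the much richer scaling $\gamma_1=O(1)$. The tangent kernel describes lazy training of all layers with the initial output subtracted.

The bounds (2) and (3) depend on the training history only through $b$. The lower bound comes from sum rules that link the kernels of different layers. The Frobenius bound comes from volume preservation and Gaussian concentration (Appendix B). Together they show that $A_\ell$ is positive semidefinite and non-negligible in only $o(D)$ directions. This leads to (4) in Appendix D.

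**Result 2 (Negative transfer requires anisotropic target inputs).** *Work in the setting of Result 1.*

*(a) If $C=I$, write $S=\omega I$ and $B=B_0I$. At every depth and for every $\beta_t$,*
$$\mathcal L\le\mathcal L_0(\beta_t)-B_0\,(\beta_t\cdot\hat b)^2\,\frac{2\omega\chi_\ell}{1+2\omega\chi_\ell}+o_{\mathbb P}(1).\tag{5}$$

*(b) For general $C$, suppose $A_\ell=\chi\hat b\hat b^\top$ with $\chi>0$. The leading term of (4) is at most $\mathcal L_0(\beta_t)$ for all $\beta_t$ if and only if $\hat b$ is an eigenvector of $C$.*

### 2.2 Finite Source Data in Deep Linear Networks

We now specialize to the setting of LBP. The source task $\mathcal T_1$ has $P_1$ inputs $x\sim\mathcal N(0,I)$ with labels $\beta_s\cdot x$, and $P_1/D\to\nu_1\in(0,\infty)\setminus\{1\}$. Pretraining runs the square loss to convergence. The teachers are deterministic unit vectors with fixed overlap $\alpha=\beta_s\cdot\beta_t$. On $\mathcal T_2$ we take $C=I$, $\lambda=\sigma=0$ and $\nu_2<1$. Let $\bar\nu=\min(\nu_1,1)$.

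**Result 3 (Finite source data help, and the ultra-rich limit helps most).** *In this setting, for fixed $\gamma>0$ and any $1\le\ell\le L$,*
$$\mathcal L\xrightarrow{\ \mathbb P\ }(1-\nu_2)\big[1-\alpha^2\bar\nu\,(1-\varepsilon_\ell)\big].\tag{6}$$
*The number $\varepsilon_\ell$, defined in (15), is deterministic and does not depend on $\alpha$. With $m$ and $\chi_\ell$ evaluated at $\rho=\gamma\sqrt{\bar\nu}$,*
$$m^{-2\ell}\le\varepsilon_\ell\le(1+2\nu_2\chi_\ell)^{-1}<1.\tag{7}$$
*For $L=1$,*
$$\varepsilon_1=(1+\nu_2\chi)^{-2},\qquad \chi=\sqrt{1+\gamma^2\bar\nu}-1 .$$
*At every depth, if $\gamma\to\infty$ with $\gamma=O(\sqrt D)$, then (6) holds with $\varepsilon_\ell=0$.*

For $L=1$ the deformation is a single spike along $\hat b=\sqrt{\bar\nu}\,\beta_s+\sqrt{1-\bar\nu}\,g+o_{\mathbb P}(1)$, where $g\perp\beta_s$ is a unit vector. With this normalization of $g$, the constants of LBP are
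$$c_1=\chi\sqrt{\bar\nu(1-\bar\nu)},\qquad c_2=\chi\bar\nu,\qquad c_3=\chi(1-\bar\nu).$$
LBP use these ratios as a large-$\gamma$ ansatz in their Figure 2. They are exact at every $\gamma$. Deeper networks admit no such description.

**Result 4 (Depth and finite data together give unbounded rank).**

*(a) Let $L\ge2$ in the setting of this subsection. There is a countable set, depending on $L$ and $\nu_1$, such that the following holds for every $\gamma>0$ outside it. For every $1\le\ell\le L$ and every fixed $k\ge1$, the $k$-th largest eigenvalue of $A_\ell$ converges in probability to a strictly positive constant.*

*(b) If pretraining uses the population loss instead, then at every depth $A_\ell=\chi_\ell^{\rm pop}\beta_s\beta_s^\top$, with $0<\chi^{\rm pop}_1<\dots<\chi_L^{\rm pop}$. Each coefficient is independent of $D$ and strictly increasing in $\gamma$.*

Part (a) with $k=3$ disproves the conjectured kernel form. Part (b) proves the kernel statement in Result 2 of LBP and adds the ordering of the layers.

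## 3 Fine-Tuning Phenomenology

**Finite data on $\mathcal T_1$.** The signal, noise and crosstalk terms cannot vary independently, because their sum is positive semidefinite. Inequality (5) holds even if $\beta_t$ is aligned with the noise in the source sample. The coefficient values that give negative transfer in LBP's formula are therefore never produced by gradient flow in this model. Scarce source data only cap the relative gain in (6) at $\alpha^2\bar\nu$.

**Large $\gamma$ on $\mathcal T_1$.** Result 4 of LBP discards the identity part of the kernel and obtains the loss $1-\alpha^2\bar\nu$ for a target uncorrelated with the sampling noise. A ridgeless readout trained to convergence still uses that part, however large the spike becomes. Keeping it gives $(1-\nu_2)(1-\alpha^2\bar\nu)$. By (7), this is strictly below the loss at every finite $\gamma$ when $\alpha\neq0$.

**Which layer to keep.** Let $\alpha\ne0$ in the setting of Section 2.2. With population pretraining, (4) and Result 4(b) show that each layer transfers strictly better than the one before. With finite data, (7) shows that layer $\ell'$ beats layer $\ell$ at large $\gamma$ whenever $\ell'>2\ell$.

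**Anisotropic inputs on $\mathcal T_2$.** Let $C$ have eigenvalues $1$ and $4$ with equal multiplicities, and take $\nu_2=1/2$ and $\lambda=\sigma=0$. Then $\kappa=2$, the eigenvalues of $S$ are $1/3$ and $2/3$, and $B=I$. Choose unit vectors $e_1,e_2$ in the two eigenspaces and set $\beta_s=(e_1+e_2)/\sqrt2$, $\beta_t=(e_1-e_2)/\sqrt2$. After isotropic population pretraining, (4) gives
$$\mathcal L\to1+\Big(\frac{\chi_\ell^{\rm pop}}{6+3\chi_\ell^{\rm pop}}\Big)^2>1=\mathcal L_0(\beta_t).$$
Thus negative transfer occurs at every depth with unlimited source data.

## 4 Discussion and Conclusion

In wide linear networks, pretraining affects the fine-tuning loss only through the residual teacher in (4). Depth makes the kernel deformation more complicated than a few spikes, but it remains positive semidefinite and confined to a vanishing fraction of directions. In this model, harmful transfer requires anisotropic target inputs. Sampling noise in the source cannot produce it alone.

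Our proofs use linear activations, Gaussian initialization and continuous time. They do not cover feature learning on the target task, and they do not conflict with the negative transfer that LBP observe in nonlinear networks. For $L\ge2$, we have not found a closed form for $\varepsilon_\ell$ or proved that it is monotone in $\gamma$.

## Appendix A. The Infinite Width Network

### A.1 Construction

A *step* $s$ is a move $j\to j\pm1$ between layers in $\{0,\dots,n\}$, and $\bar s$ is its reverse. A *walk* $w$ is a seed followed by $|w|\ge0$ consecutive steps, each ending in a hidden layer. There are $D$ input seeds in layer $0$ and one output seed in layer $n$.

Let $H_j$ be the Hilbert space with orthonormal basis $[w]$ indexed by the walks ending in layer $j$. Thus $H_0=\mathbb R^D$ and $H_n=\mathbb R$. Set $a_s[w]=[ws]$ if $s$ ends in a hidden layer, and $a_s=0$ otherwise. For steps ending in the same hidden layer, $a_s^\top a_{s'}=\mathbf 1_{s=s'}I$.

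Write $W_s=W_j$ for $s=(j\to j+1)$, and $W_s=W_j^\top$ for the reverse step. The *limit network* follows (1) from
$$W_s(0)=a_s+a_{\bar s}^\top .$$
These operators have norm at most $2$. The vector field is locally Lipschitz. The identity $-\frac{d}{dt}\mathcal R=\sum_j\|\dot W_j\|_F^2$ excludes blow-up in finite time. Integrating (1) gives, for $e\in H_0$,
$$\begin{aligned}
h_{j+1}(t)e&=W_j(0)h_j(t)e+\int_0^t\langle h_j(t')\xi(t'),h_j(t)e\rangle\,g_{j+1}(t')\,dt',\\
g_j(t)&=W_j(0)^\top g_{j+1}(t)+\int_0^t\langle g_{j+1}(t'),g_{j+1}(t)\rangle\,h_j(t')\xi(t')\,dt'.
\end{aligned}\tag{8}$$

### A.2 Convergence of finite networks

**Lemma 1.** *Let $\xi$ be given by a protocol, or be a prescribed piecewise continuous function of time. Suppose the limit flow exists on $[0,T]$, with $T<\infty$. Then the width-$N$ flow exists there with probability tending to one. Its $b$, $K_\ell$ and $G_\ell$ converge in probability to those of the limit network, uniformly on $[0,T]$.*

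*Proof.* We use Gaussian conditioning, as in Bolthausen (2014). Construct orthonormal vectors $[w]_N$ in order of increasing length, starting from the standard bases for the seeds. Let $[ws]_N$ be the normalized component of $W^N_s(0)[w]_N$ orthogonal to the vectors already constructed in that layer.

At this point the matrix has been observed only through products $W^N_s(0)[w']_N$ with $w'\ne w$, and $W^N_{\bar s}(0)[w'']_N$ with $|w''|\le|w|$. Conditionally on the past,
$$W_s^N(0)[w]_N=\sum_{w''}\big\langle W^N_{\bar s}(0)[w'']_N,[w]_N\big\rangle\,[w'']_N+\eta .$$
Here $\eta$ is a fresh $\mathcal N(0,I/N)$ vector projected off the observed $[w'']_N$. It has norm $1+o_{\mathbb P}(1)$ and is asymptotically orthogonal to all earlier vectors. By induction, the inner product tends to $1$ if $w=w''\bar s$, and to $0$ otherwise. For steps into layers $0$ and $n$, the same formula holds without $\eta$. Hence $W_s^N(0)$ acts on each fixed $[w]_N$ as $a_s+a_{\bar s}^\top$, up to $o_{\mathbb P}(1)$.

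Define $I_N[w]=[w]_N$ for lengths up to a cutoff that grows slowly with $N$, and $I_N[w]=0$ beyond it. Then $\|I_N\|\le1$ and $I_N^\top I_N\to I$ strongly. Since $\|W_j^N(0)\|\le2+o_{\mathbb P}(1)$, we get
$$\big(W_s^N(0)I_N-I_NW_s(0)\big)x\to0$$
in probability, uniformly for $x$ in compact sets.

Put $\widetilde W_j(t)=W_j^N(0)+I_N(W_j(t)-W_j(0))I_N^\top$. Its forward and backward products are $I_Nh_j+o_{\mathbb P}(1)$ and $I_Ng_j+o_{\mathbb P}(1)$, uniformly in $t$. So $\widetilde W$ solves the finite flow up to a vanishing error in operator norm. On sets bounded in operator norm, the vector field has a Lipschitz constant independent of $N$. Grönwall's inequality finishes the proof. ∎

## Appendix B. Kernel Bounds at Finite Time

### B.1 Sum rules

Let $\Pi$ be the orthogonal projection onto the walks that start from the output seed.

**Lemma 2.** *In the limit network, at every time and for $1\le\ell\le L$,*
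$$\ell K_\ell-n\,h_\ell^\top\Pi h_\ell=\sum_{j=0}^{\ell-1}K_j,\qquad n\,h_\ell^\top\Pi g_\ell=\ell\,b,\qquad n|\Pi g_\ell|^2-\ell G_\ell=\sum_{j=\ell+1}^{n}G_j .\tag{9}$$

The linearized flow preserves an indefinite quadratic form, and we evaluate this form at times $0$ and $t$. The argument is modelled on the KMS condition and the passivity of Gibbs states (Pusz & Woronowicz, 1978). The map $J$ below plays the role of Voiculescu's free difference quotient.

*Proof.* **Step 1: summability.** Let $\mathcal D$ be the Banach space of vectors with $\sum_w2^{|w|}|x_w|<\infty$. Each $W_s(0)$ is bounded on $\mathcal D$. Freeze the scalar coefficients in (8). What remains is a linear Volterra system whose instantaneous part is triangular in the layer index. It has a unique continuous solution both in $\mathcal D$ and in the Hilbert space. Therefore $h_j(t)e$ and $g_j(t)$ are continuous $\mathcal D$-valued functions.

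**Step 2: perturbations.** Introduce a new seed $\zeta$ in layer $\ell$. Let $F_j$ be the Hilbert space spanned by the walks from $\zeta$ to the hidden layer $j$, and set $F_0=F_n=0$. On these spaces put $V_s=a_s+a_{\bar s}^\top$. For consecutive steps $p=s_1\cdots s_k$ between hidden layers, define
$$Q_p=\sum_{i=0}^k a_{s_k}\cdots a_{s_{i+1}}\,a_{\bar s_i}^\top\cdots a_{\bar s_1}^\top,\qquad Q_\emptyset=I .$$
Then $\|Q_p\|\le k+1$. The relations $a_s^\top a_{s'}=\mathbf 1_{s=s'}I$ and $a_s^\top\zeta=0$ give
$$V_sQ_p=Q_{ps}+\mathbf 1_{s=\bar s_k}Q_{s_1\cdots s_{k-1}},\qquad Q_p^\top\zeta=[\zeta\bar s_k\cdots\bar s_1].\tag{10}$$
The indicator is zero for empty $p$, and the second identity is for $p$ ending in layer $\ell$.

Let $\mathcal E$ be the Hilbert space of families $E=(E_s)$ of Hilbert–Schmidt maps, with $E_s:H_i\to F_j$ for $s=(i\to j)$. It carries the nondegenerate form
$$\{E,E'\}=\sum_{s\text{ up}}\langle E_s,E'_s\rangle_F-\sum_{s\text{ down}}\langle E_s,E_s'\rangle_F .$$
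For a walk $w$ with steps $s_1,\dots,s_r$, let $w_{<k}$ be its part before step $k$. Define
$$J[w]=\sum_{k=1}^rQ_{s_{k+1}\cdots s_r}E_{s_k}[w_{<k}].$$
Since $|J[w]|\le r^2\|E\|$, the map $J$ is bounded on $\mathcal D$. It vanishes on seeds. Applying the first identity of (10) term by term gives
$$JW_s(0)=V_sJ+E_s .$$

**Step 3: the form is conserved.** Set $E_s(t)=JW_s(t)-V_sJ$, so that $E(0)=E$. Write $E_i^\uparrow$ for the step $i\to i+1$ and $E_j^\downarrow$ for the step $j+1\to j$. By (1),
$$\dot E_i^\uparrow=(Jg_{i+1})(h_i\xi)^\top,\qquad \dot E_j^\downarrow=(Jh_j\xi)\,g_{j+1}^\top,$$
so $E(t)\in\mathcal E$. Let $V_{j,i}:F_i\to F_j$ be the product of the upward $V_s$, with $V_{i,i}=I$. Telescoping gives
$$Jh_j=\sum_{i=0}^{j-1}V_{j,i+1}E_i^\uparrow(t)h_i,\qquad Jg_i=\sum_{j=i}^{L}V_{j,i}^\top E_j^\downarrow(t)g_{j+1}.\tag{11}$$
Thus $E(t)$ solves a linear differential equation on $\mathcal E$ with bounded coefficients. We may write $E(t)=\mathcal U_tE$ with $\mathcal U_t$ invertible. Moreover,
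$$\sum_i\langle E_i^\uparrow,\dot E_i^\uparrow\rangle_F=\sum_{0\le i<j\le L}\big\langle V_{j,i+1}E_i^\uparrow h_i\xi,\;E_j^\downarrow g_{j+1}\big\rangle=\sum_j\langle E_j^\downarrow,\dot E_j^\downarrow\rangle_F .$$
Hence $\mathcal U_t$ preserves $\{\cdot,\cdot\}$.

**Step 4: evaluation at time $0$.** For $x\in\mathcal D\cap H_\ell$, the second identity of (10) gives
$$\langle\zeta,Jx\rangle=\sum_w x_w\sum_{k=1}^{|w|}\big\langle[\zeta\bar s_{|w|}\cdots\bar s_{k+1}],\,E_{s_k}[w_{<k}]\big\rangle=:\{Y_x,E\}.$$
Distinct pairs $(w,k)$ select distinct matrix entries of $E$. So $Y_x\in\mathcal E$, and $\{Y_x,Y_y\}$ is the sum over $w$ of $x_wy_w$ times the number of up steps minus the number of down steps of $w$. This difference is $\ell$ for an input seed and $\ell-n$ for the output seed. Therefore
$$\{Y_x,Y_y\}=\langle x,(\ell-n\Pi)y\rangle .\tag{12}$$

**Step 5: evaluation at time $t$.** We also have $\langle\zeta,Jx\rangle=\{\mathcal U_tY_x,E(t)\}$, and $E(t)$ ranges over all of $\mathcal E$. We can therefore read off $\mathcal U_tY_x$ from (11).

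- For $x=h_\ell e$, it has the up components $(V_{\ell,i+1}^\top\zeta)(h_ie)^\top$ for $i<\ell$, and no others.
- For $x=g_\ell$, it has the down components $-(V_{j,\ell}\zeta)g_{j+1}^\top$ for $\ell\le j\le L$, and no others.

The vectors $V_{\ell,i+1}^\top\zeta$ and $V_{j,\ell}\zeta$ are single monotone walks, so they have norm one. On the pairs $(h_\ell e,h_\ell e)$, $(h_\ell e,g_\ell)$ and $(g_\ell,g_\ell)$, the form thus equals $\sum_{i<\ell}|h_ie|^2$, $0$ and $-\sum_{j>\ell}G_j$. Comparing with (12) proves (9). ∎

### B.2 Lower bound

Since $A_0=0$, the first sum rule reads
$$\ell A_\ell=\sum_{j<\ell}A_j+n\,h_\ell^\top\Pi h_\ell .\tag{13}$$
By induction, $A_\ell\succeq0$. The third rule gives $(n-\ell)G_\ell\ge\sum_{j>\ell}G_j$, so $G_\ell\ge1$. Consequently $\Theta\succeq nI$. The second rule and Cauchy–Schwarz give $(\ell\,b\cdot e/n)^2\le|\Pi h_\ell e|^2G_\ell$. With (13), this yields
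$$A_\ell\succeq\frac{\ell}{n}\,\frac{bb^\top}{G_\ell}.$$

It remains to bound $G_\ell$. The operators $W_{j-1}W_{j-1}^\top-W_j^\top W_j$ are conserved by (1) (Arora et al., 2018), and they have norm at most $4$. Since $\|W_L\|^2=G_L$, we get $\|W_j\|^2\le G_L+4L$.

Next, $G_j=\langle g_{j+1},W_jg_j\rangle$ implies $|W_jg_j|^2\ge G_j^2/G_{j+1}$. The conservation law then gives
$$\frac{G_{j-1}}{G_j}\ge\frac{|W_jg_j|^2}{G_j}-4\ge\frac{G_j}{G_{j+1}}-4,\qquad 1\le j\le L .$$
Each of the $n$ ratios $G_j/G_{j+1}$ is therefore at least $G_L-4L$. Their product is $G_0=\rho^2$, so $G_L\le\rho^{2/n}+4L$ and $\|W_j\|^2\le m$. Hence $G_\ell\le m^{n-\ell}$ and $\|K_\ell\|\le m^\ell$. This proves (2) and the first part of (3).

### B.3 Upper bounds

The next argument is a version for sets of the transport inequality of Talagrand (1996). Take the function $\xi(t)$ produced by the limit network on $[0,T]$. Use it as a prescribed input in (1) at width $N$, and let $\Phi$ be the resulting map from initial to final parameters $\theta=(W_0,\dots,W_L)$.

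Now $\dot W_j$ does not depend on $W_j$, so $\Phi$ preserves Lebesgue measure on its domain. Also $\frac d{dt}\|W_j\|_F^2=2b\cdot\xi$ for every $j$. Thus $|\Phi(\theta)|^2-|\theta|^2$ is $n$ times the change in $G_L$.

By Lemma 1, there is a set $\Omega_N$ of initializations, of probability at least $1/2$, on which the flow exists and the following hold with a uniform $o(1)$ error:

- $K_\ell$ and $G_L$ equal their limits at times $0$ and $T$;
- $\|W_j(0)\|\le2$, and hence $\|W_j(T)\|^2\le m$ by the conservation laws.

The Gaussian density is proportional to $e^{-N|\theta|^2/2}$. Changing variables gives
$$\mathbb P(\Phi(\Omega_N))\ge\tfrac12\exp\Big(-\tfrac N2\big[n(G_L-1)+o(1)\big]\Big).$$
On the other hand, Gaussian isoperimetry gives $\mathbb P(\operatorname{dist}(\theta,\Omega_N)\ge d)\le e^{-Nd^2/2}$. So there are $\theta\in\Phi(\Omega_N)$ and $\theta'\in\Omega_N$ with $|\theta-\theta'|^2\le n(G_L-1)+o(1)$. Telescoping the product $h_\ell$,
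$$\|h_\ell(\theta)-h_\ell(\theta')\|_F^2\le\ell\,m^{\ell-1}n(G_L-1)+o(1)\le n\ell\,m^\ell+o(1).$$
All $D$ singular values of $h_\ell(\theta')$ tend to one. By Mirsky's inequality, the Euclidean distance between two lists of singular values is at most the Frobenius distance between the matrices. This proves the second part of (3).

Finally, $W_L$ has rank one. At finite width, the conservation laws and Weyl's inequality bound the second squared singular value of each $W_j$ by $4L+o(1)$. The product of the two largest singular values is submultiplicative. So the two largest eigenvalues of $K_\ell$ have product at most $(4Lm)^\ell$.

The largest eigenvalue is at least $1+\chi_\ell$. Treating $\rho\le1$ and $\rho>1$ separately gives $1+\chi_\ell\ge m^\ell/\big(n(1+8L)^n\big)$. The second eigenvalue is therefore at most $n(1+8L)^n(4L)^\ell$.

## Appendix C. Training to Convergence

Up to a constant, a square loss is $\frac12|r|^2$ with $r=\Sigma^{1/2}(u-b)$. For a source sample, $\Sigma$ is the empirical second moment matrix and $u=\gamma v$, where $v$ is the minimum norm least squares solution. Let $\lambda_0$ be the bottom of the nonzero spectrum of $\Sigma$. We have
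$$\dot r=-\Sigma^{1/2}\Theta\Sigma^{1/2}r,\qquad \Theta\succeq nI .$$
So $|r|$ decays at rate at least $n\lambda_0$. By the energy identity, the path length on $[t,t+1]$ is at most $|r(t)|$. The weights therefore converge, and the results of Appendix B hold at $t=\infty$.

**Stability.** Suppose that at some time the weights are bounded in operator norm by a given constant, $\operatorname{Re}\Theta\succeq\frac32I$, and $|r|$ is sufficiently small. While $\operatorname{Re}\Theta\succeq I$, the residual decays at rate $\lambda_0$, and the weights move by $O(|r|)$ in total. Since $\Theta$ is locally Lipschitz in the weights, the inequality $\operatorname{Re}\Theta\succeq I$ persists forever.

The constants in this argument do not depend on the dimensions. Applying it at a large fixed time extends Lemma 1 to $T=\infty$. This completes the kernel statements of Result 1.

**Reduction.** Let $U\subset H_0$ be a $\Sigma$-invariant subspace containing $u$, and let the square loss be the only stage. The initial operators preserve the span of the walks seeded in $U^\perp$, as well as its orthogonal complement. Running the network with input space $U$ and freezing the rest gives a solution of (1). By uniqueness, $b\in U$ and $A_\ell$ vanishes on $U^\perp$. Taking $U=\operatorname{range}\Sigma$ shows that $b(\infty)=\gamma v$.

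**General input spaces.** The limit network makes sense for any separable $H_0$ and any bounded $\Sigma\succeq\lambda_0I$. If $\Sigma$ has finite spectrum, the reduction brings us back to finite dimension. Approximating $\Sigma$ in norm extends (9), (2), $\|K_\ell\|\le m^\ell$ and $\Theta\succeq nI$ to the general case at finite times. Convergence follows as above.

At finite times, the solution is continuous in $(\Sigma,u)$. For $u=\rho u_0$ it is analytic in $\rho$ near the real axis, with transposes extended bilinearly. The stability argument also applies to complex $\rho$, with $\operatorname{Re}\Theta$ the Hermitian part. It makes the convergence as $t\to\infty$ locally uniform in these parameters. We have proved the following.

**Lemma 3.** *For bounded $\Sigma$ with spectrum bounded away from zero, the final weights are norm-continuous in $(\Sigma,u)$. For $u=\rho u_0$, they are real analytic in $\rho\in\mathbb R$. Their Taylor coefficients at $\rho=0$ are the limits of the finite-time coefficients.*

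## Appendix D. The Test Loss on $\mathcal T_2$

### D.1 Proof of (4)

Write $Z=X/\sqrt D$, $R=(ZZ^\top+\lambda)^{-1}$ and $M=Z^\top RZ$. We use the standard deterministic equivalents for ridge and ridgeless regression (Knowles & Yin, 2017; Hastie et al., 2022). Under the assumptions of Section 2, for every deterministic sequence of unit vectors $x$,
$$x^\top(M-S)x\to0,\qquad x^\top\big[(I-M)C(I-M)-B\big]x\to0,\qquad \frac{\operatorname{tr}(CZ^\top R^2Z)}{D}-\frac{\delta}{1-\delta}\to0\tag{14}$$
in probability. The equation for $\kappa$ keeps it in a compact subset of $(0,\infty)$. Hence $S^{-1}$ and $B$ are uniformly bounded.

**Step 1: uniformity on small subspaces.** For a suitable constant $c$, the event $\{\|Z\|\le c,\ \|R\|\le c\}$ fails with exponentially small probability. On it, the two quadratic forms in (14) are Lipschitz in $Z$, uniformly in $x$. Extend them to globally Lipschitz functions. By Gaussian concentration, a fixed deviation from the median has probability $e^{-\Omega(D)}$.

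The medians tend to zero uniformly in $x$, because (14) holds for every sequence. Now let $V$ be a deterministic subspace of dimension $o(D)$. Its unit sphere has a $1/4$-net with at most $9^{\dim V}$ points. A union bound shows that the compressions of $M-S$ and $(I-M)C(I-M)-B$ to $V$ tend to zero in operator norm.

**Step 2: splitting the kernel.** Let $A=A_\ell\succeq0$. By (3), the number of eigenvalues of $A$ above $\epsilon$ is at most $n\ell m^\ell/(\sqrt{1+\epsilon}-1)^2$. Here $m^\ell=O(D^{\ell/n})=o(D)$. Letting $\epsilon\to0$ slowly, we obtain
$$A=A'+A'',\qquad A',A''\succeq0,\qquad \operatorname{rank}A'=o(D),\qquad\|A''\|\to0 .$$
The same holds for the normalized tangent kernel, whose deformation is a convex combination of $A_0,\dots,A_L$. Let $U=\operatorname{range}A'$ and $V=U+\mathbb R\beta_t$.

**Step 3: the estimator.** The estimator with $K=I$ is $\hat\beta_0=M\beta_t+\eta$. Given $Z$, the vector $\eta$ is centered Gaussian with covariance $\sigma^2Z^\top R^2Z/D$. So the projections of $\eta$ and $(I-M)C\eta$ onto $V$ tend to zero, and $\eta^\top C\eta=\sigma^2\delta/(1-\delta)+o_{\mathbb P}(1)$.

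Let $a=(ZKZ^\top+\lambda)^{-1}y/\sqrt D$ and $z=AZ^\top a$. Since $K\succeq I$, we have $|a|=O_{\mathbb P}(1)$. The identity $(ZZ^\top+\lambda)a+Zz=y/\sqrt D$ gives $Z^\top a=\hat\beta_0-Mz$. As $\hat\beta=Z^\top a+z$,
$$z=A(\hat\beta_0-Mz),\qquad \beta_t-\hat\beta=(I-M)(\beta_t-z)-\eta .$$
The part $A''Z^\top a$ of $z$ tends to zero. Solving for the remaining part on $U$,
$$z=(A'^{-1}+M_U)^{-1}P_U\hat\beta_0+o_{\mathbb P}(1).$$
Here $P_U$ is the projection onto $U$, and $M_U$ is the compression of $M$. By Step 1 the inverse is bounded, however large $A'$ is.

Define $\bar z$ by $\beta_t-\bar z=(I+AS)^{-1}\beta_t$, that is, $\bar z=AS(\beta_t-\bar z)$. This vector is bounded, because $|S^{1/2}(\beta_t-\bar z)|\le|S^{1/2}\beta_t|$. The same computation gives
$$\bar z=(A'^{-1}+S_U)^{-1}P_US\beta_t+o(1).$$
By Step 1, $z-\bar z\to0$ in probability. Also $\beta_t-\bar z$ lies within $o(1)$ of $V$. Expanding $\mathcal L$ and using Step 1 once more yields $\mathcal L=\mathcal L_0(\beta_t-\bar z)+o_{\mathbb P}(1)$, which is (4). ∎

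### D.2 Proof of Result 2

(a) For $\omega>0$, inequality (2) gives
$$(I+\omega A_\ell)^{-2}\preceq(I+2\omega A_\ell)^{-1}\preceq(I+2\omega\chi_\ell\hat b\hat b^\top)^{-1}=I-\frac{2\omega\chi_\ell}{1+2\omega\chi_\ell}\hat b\hat b^\top .$$
Inserting this in (4) proves (5).

(b) The residual teacher is $\beta_t-\tau\hat b$, with $\tau=\chi\,\hat b^\top S\beta_t/(1+\chi\,\hat b^\top S\hat b)$. If $\hat b$ is an eigenvector of $C$, this shrinks one coordinate of $\beta_t$ in an eigenbasis of $B$. The loss cannot increase.

Otherwise $B\hat b$ and $S\hat b$ are not parallel, since $B$ is a multiple of $S(C+\kappa)^{-1}$. Choose $\beta_t\perp B\hat b$ with $\hat b^\top S\beta_t\ne0$. The leading term of (4) then exceeds the baseline by $\tau^2\hat b^\top B\hat b>0$. ∎

## Appendix E. Finite Data on $\mathcal T_1$

We prove Result 3. Here $v$ is the projection of $\beta_s$ onto the span of the source inputs. Thus $|v|^2\to\bar\nu$, $\hat b=v/|v|$ and $\rho=\gamma|v|\le\gamma$.

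**Reduction to one direction.** Let $T=I-(I+\nu_2A_\ell)^{-2}$. Then $0\preceq T\preceq I$, and $\operatorname{tr}T=o(D)$ by (3), uniformly over source samples. The law of $T$ is invariant under rotations that fix $\beta_s$. For $\beta_\perp=\beta_t-\alpha\beta_s$, this gives
$$\mathbb E\,\beta_\perp^\top T\beta_\perp\le\frac{\mathbb E\operatorname{tr}T}{D-1}\to0 .$$
Also $T(\beta_s-v)=0$, by the reduction in Appendix C. So (4) becomes
$$\mathcal L=(1-\nu_2)\Big[1-\alpha^2\bar\nu\big(1-|(I+\nu_2A_\ell)^{-1}\hat b|^2\big)\Big]+o_{\mathbb P}(1).$$
By (3) and Appendix D.2, the squared norm lies between $m^{-2\ell}$ and $(1+2\nu_2\chi_\ell)^{-1}$. If $\gamma\to\infty$ then $\chi_\ell\to\infty$, which proves the ultra-rich statement.

**The limit at fixed $\gamma$.** Let $\mu$ be the Marchenko–Pastur law of $\Sigma$, conditioned on $(0,\infty)$. Its support is the interval with endpoints $(1\pm\nu_1^{-1/2})^2$, which excludes zero. The extreme nonzero eigenvalues of $\Sigma$ converge to these endpoints (Bai & Silverstein, 2010).

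By rotation invariance, the spectral measure of $\Sigma$ at $\hat b$ converges weakly to $\mu$ in probability. Its quantile function $f_D$ therefore converges uniformly to the continuous quantile function $f$ of $\mu$.

Order the eigenvectors $e_i$ of $\Sigma$ with nonzero eigenvalues. Cut $[0,1]$ into consecutive intervals $\mathcal I_i$ of lengths $(\hat b\cdot e_i)^2$, which are almost surely positive. The isometry
$$\iota:\ e_i\mapsto\mathbf 1_{\mathcal I_i}/(\hat b\cdot e_i)$$
into $L^2[0,1]$ sends $\hat b$ to the constant function $\mathbf 1$. It intertwines $\Sigma$ with multiplication by $f_D$.

Let $\mathcal A_\ell$ be the final kernel deformation of the limit network with $H_0=L^2[0,1]$, $\Sigma$ equal to multiplication by $f$, and $u=\gamma\sqrt{\bar\nu}\,\mathbf 1$. By the reduction and Lemma 3, $\iota A_\ell\iota^\top\to\mathcal A_\ell$ in operator norm, in probability. This proves (6) and (7), with
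$$\varepsilon_\ell=\big\|(I+\nu_2\mathcal A_\ell)^{-1}\mathbf 1\big\|^2 .\tag{15}$$

**Two layers.** For $L=1$, the range of $\Pi$ in $H_1$ is spanned by one unit vector $o$. Put $q=h_1^\top o$ and $p=\langle o,g_1\rangle$. The sum rules become
$$A_1=2qq^\top,\qquad b=2pq,\qquad 2p^2=G_1+1 .$$
The conservation law gives $G_1-1=\operatorname{tr}A_1=:\chi$. Hence $\rho^2=\chi(\chi+2)$, and
$$A_1=\big(\sqrt{1+\rho^2}-1\big)\,\hat b\hat b^\top .$$
This gives the formula for $\varepsilon_1$. ∎

## Appendix F. Rank of the Adaptive Kernel

### F.1 Proof of Result 4(a)

The operator $\mathcal A_\ell$ is a norm limit of positive semidefinite operators of finite rank. It is therefore compact, and the ordered eigenvalues of $A_\ell$ converge to its own. By (13), $\mathcal A_\ell\succeq\mathcal A_1/\ell$ and $\mathcal A_1=n\,h_1^\top\Pi h_1$. It suffices to show that $\Pi h_1$ has infinite rank.

Take $u=\rho\mathbf 1$. Let $w_k$ be the walk that descends from the output seed to layer $1$ and then makes $k$ round trips $1\to L\to1$. These walks are distinct because $L\ge2$. Put $\varphi_k=h_1(\infty)^\top[w_k]\in H_0$. We compute the leading Taylor coefficient of $\varphi_k$ in $\rho$.

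Since $\Theta=nI$ at $\rho=0$, we have $\xi=\rho\,\xi_0+O(\rho^2)$ with $\xi_0(t)=fe^{-nft}$. Let $h_j^{(k)}$ and $g_j^{(k)}$ denote the coefficients of $\rho^k$. The scalar factors in the integrals of (8) are $O(\rho)$. Induction on $k$, and then on the layer, shows that

- $h_j^{(k)}$ is supported on walks of length at most $j+k(L-1)$;
- $g_j^{(k)}$ is supported on walks of length at most $n-j+k(L-1)$.

The integral terms attain these lengths only in the equations for $h_1$ and $g_L$, and only through the first-order part of the scalar factor. Writing a bar for the component of maximal length, we obtain for $k\ge1$
$$\bar h_1^{(k)}(t)=\int_0^t\bar g_1^{(k-1)}\xi_0^\top\,dt',\qquad \bar g_L^{(k)}(t)=\int_0^t\bar h_L^{(k-1)}\xi_0\,dt' .$$
The components $\bar h_L^{(k)}$ and $\bar g_1^{(k)}$ arise from these by appending $L-1$ up steps and $L-1$ down steps, respectively. Starting from $g_1^{(0)}=[w_0]$, we find $\bar g_1^{(2k)}=p_k[w_k]$ and $\bar h_1^{(2k+1)}=[w_k]q_k^\top$, where
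$$p_0=1,\qquad q_k(t)=\int_0^tp_k\,\xi_0\,dt',\qquad p_{k+1}(t)=\int_0^t\langle q_k,\xi_0\rangle\,dt' .$$
The walk $w_k$ is too long to occur in $h_1$ at any lower order. By Lemma 3,
$$\varphi_k=\rho^{2k+1}q_k(\infty)+O(\rho^{2k+2}),\qquad q_k(\infty)=f\int_0^\infty p_k(t)\,e^{-nft}\,dt .$$

Each $p_k$ is bounded, and $p_k(t)\sim\|f\|^{2k}t^{2k}/(2k)!$ as $t\to0$. So the $p_k$ are linearly independent. The values of $f$ fill an interval in $(0,\infty)$, and a Laplace transform that vanishes on an interval vanishes identically. Hence the $q_k(\infty)$ are linearly independent too.

For each $k$, the Gram determinant of $\varphi_0,\dots,\varphi_k$ is thus nonzero for small $\rho>0$. By Lemma 3 it is real analytic on $\mathbb R$, so its zeros are isolated. Outside the countable union of these zero sets, $\Pi h_1$ has infinite rank. ∎

### F.2 Proof of Result 4(b)

Here $\Sigma=I$ and $u=\gamma\beta_s$. The reduction lets us take $H_0=\mathbb R\beta_s$, which gives the rank-one form with coefficients independent of $D$. The scalar $\xi=\gamma-b$ stays positive, because $\dot\xi=-\Theta\xi$. In the time variable $\tau=\int\xi\,dt$, the flow is
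$$dW_j/d\tau=g_{j+1}h_j^\top,$$
which does not involve $\gamma$. Since $db/d\tau=\Theta>0$, the final value of $\tau$ increases strictly with $\gamma$.

In the walk basis, all entries of the weights start nonnegative. By Picard iteration they remain nonnegative, and so they are nondecreasing. Entrywise, $dh_\ell/d\tau\ge K_{\ell-1}\,g_\ell(0)$, so $K_\ell=|h_\ell|^2$ increases strictly with $\tau$. For $0\le\ell<L$ we also have, entrywise,
$$h_{\ell+1}\ge a_{\ell\to\ell+1}h_\ell+\big(W_\ell(\tau)-W_\ell(0)\big)h_\ell .$$
The first term has norm $|h_\ell|$. Both terms are nonnegative, and the second is nonzero for $\tau>0$. Hence $K_{\ell+1}>K_\ell$. ∎
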